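# Minimizers and cut locus in non-averaged orbital transfer of long duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the global minimizers of $\int|u|^2dt$ for the controlled Kepler equation, in the plane or in space, without averaging or state constraints. The endpoints have negative energy and the transfer time $T$ is large. Once collisions are regularized, minimizers exist and follow minimizing geodesics of the averaged metric. If the two orbits are not cut points of each other for that metric, there are at most two minimizers. The targets with exactly two form smooth sheets $O(1/T)$ apart. Thus the true cut locus becomes dense instead of converging to the averaged one. For some coplanar transfers reversing the sense of rotation, the only minimizer has a collision.

**Résumé.** *Minimiseurs et lieu de coupure en transfert orbital non moyenné de longue durée.* On décrit les minimiseurs globaux de $\int|u|^2dt$ pour l'équation de Kepler contrôlée, entre deux états d'énergie négative et en temps $T$ assez grand.

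## Version française abrégée

Le problème de minimisation de l'énergie se prolonge de façon lisse aux collisions. Pour des extrémités d'énergie négative et $T$ assez grand, ses minimiseurs existent, sont normaux et suivent des géodésiques minimisantes de la métrique moyennée. Hors du lieu de coupure moyenné, ils appartiennent à une famille d'extrémales indexée par le nombre de révolutions, dont le coût est strictement convexe en cet entier. Il y en a donc au plus deux. Les cibles qui en admettent deux forment des nappes de plus en plus serrées quand $T$ croît. Enfin, pour certains transferts coplanaires inversant le sens de rotation, l'unique minimiseur présente une collision.

## 1. Introduction

Consider the controlled Kepler equation and its normalized minimum energy,

$$\ddot q=-\frac q{|q|^3}+u,\qquad V_T(z_0,z_1)=\inf\; T\int_0^T|u|^2dt. \tag{1}$$

Here $q\in\mathbf R^m\setminus\{0\}$ with $m=2$ or $3$, and the state $z=(q,v)$, $v=\dot q$, goes from $z_0$ to $z_1$ in time $T$. Averaging replaces (1) by a Riemannian problem on the space of ellipses [11]. In the plane the metric is

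$$g=dr^2+\frac25r^2g_1,\qquad g_1=d\varphi^2+\frac{5\sin^2\varphi}{1+4\cos^2\varphi}\,d\omega^2, \tag{2}$$

where $r^{-2}$ is the semi-major axis, $e=\sin\varphi$ the eccentricity and $\omega$ the argument of the pericenter. The mean motion is $n=r^3$.

Bonnard and Caillau [2,3,4] study the conformal metric $ng$, which corresponds to prescribing the cumulated longitude instead of the time (see [6]). In [3] they extend $g_1$ to a two-sphere and show that the cut locus of a point is an arc of the antipodal parallel. A general theory of such spheres is given in [5].

These are statements about the averaged model. Its extremals in space are treated in [13], and short-periodic corrections are computed in [15]. General results on averaging in control are found in [1,9,12]. For non-averaged transfers, existence is usually obtained by confining the satellite to a safety zone [8]. Computations for related costs exhibit many extremals, indexed by the number of revolutions [17]. To our knowledge, the global minimizers of (1) had not been determined.

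Our purpose is to determine them for endpoints of negative energy and large $T$.

- After regularization of collisions, minimizers exist and $V_T=d^2+O(1/T)$, where $d$ is the averaged distance (Theorem 3.1).
- Off the averaged cut locus there are one or two minimizers. We locate the true cut locus, which becomes dense as $T\to\infty$ (Theorem 4.1).
- The equator of the sphere of [3] consists of collision orbits, and the second hemisphere of retrograde orbits. Minimizers do cross the equator, and for some targets this forces a collision (Theorem 4.2).
- Let two coplanar ellipses of the same sense be joined by a minimizing geodesic of $ng$. With a large prescribed longitude, free time and positive angular momentum, the planar problem has exactly one minimizer (Theorem 4.3).

The thresholds on $T$ are not explicit. We do not count minimizers when the two orbits are conjugate along a minimizing averaged geodesic.

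## 2. Preliminaries

We use Moser's regularization [14]. Where $h=|v|^2/2-1/|q|$ is negative, set

$$r=\sqrt{-2h},\quad \rho=|q|,\quad \sigma=q\cdot v,\quad \xi=\rho v,\quad b=\sigma v-q/\rho .$$

The vectors $X=(1-r^2\rho,\,r\xi)$ and $Y=(-r\sigma,\,b)$ are orthonormal in $\mathbf R^{1+m}$. Let $\mathcal P$ be the manifold of all triples $(r,X,Y)$ with $r>0$ and $(X,Y)$ orthonormal. The *collision set* $\mathcal C=\{X_0=1\}$ is a submanifold of codimension $m$. The states of negative energy are identified with $\mathcal P\setminus\mathcal C$, through $q=\sigma\xi-\rho b$ and $v=\xi/\rho$.

Define a new time $s$ by

$$dt=\ell\,ds,\qquad \ell=\rho/r=(1-X_0)/r^3 .$$

Free motion becomes the $2\pi$-periodic flow $X'=Y$, $Y'=-X$. We denote its generator by $Z_0$ and means along it by a bar. Thus $\bar\ell=1/n$.

The orbit map $\Pi(r,X,Y)=(r,X\wedge Y)$ is a circle bundle over $\mathcal X=(0,\infty)\times\Sigma$, where $\Sigma$ is the Grassmannian of oriented planes in $\mathbf R^{1+m}$. Up to sign, the components of $X\wedge Y$ are the eccentricity vector $\vec e$ and $rc$, where $c=q\wedge v$. For $m=2$, $\Sigma$ is the sphere of [3], with $rc=\cos\varphi$. We always write $x_i=\Pi(z_i)$.

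The control and the cost also extend across $\mathcal C$.

**Lemma 2.1.** *There are finitely many smooth vector fields $Z_j$, $j\ge1$, on $\mathcal P$ which, off $\mathcal C$, are combinations of the $\partial_{v_i}$ and satisfy*

$$\sum_{j\ge1}(Z_jF)^2=\ell\,|\nabla_vF|^2 \tag{3}$$

*for every function $F$. Set $Q(P)=\sum_{j\ge1}\langle P,Z_j\rangle^2$ on $T^*\mathcal P$. Its mean $\bar Q$ under the cotangent lift of the flow of $Z_0$ is positive definite.*

*Proof.* Take the fields $(2r)^{-1/2}\,U\cdot\partial_v$, where $U$ runs over

$$\xi,\qquad \xi_ie_j-\xi_je_i\ \ (i<j),\qquad r\rho\,e_i,$$

and $(e_i)$ is the standard basis. Then (3) follows from Lagrange's identity and $|\xi|^2+r^2\rho^2=2\rho$.

The derivatives of $(\rho,h,\sigma,\xi,b)$ along $U\cdot\partial_v$ are

$$\big(0,\ v\cdot U,\ q\cdot U,\ \rho U,\ (q\cdot U)v+\sigma U\big).$$

Only $v\cdot U$ and $(q\cdot U)v$ could be singular. In the three cases they equal

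$$(2-r^2\rho,\ \sigma\xi),\qquad \big(0,\ (b_i\xi_j-b_j\xi_i)\xi\big),\qquad (r\xi_i,\ rq_i\xi).$$

Hence the fields extend smoothly.

If $\bar Q(P)=0$, the transported covector annihilates the $\partial_{v_i}$ along a collision-free arc, hence also the brackets $[\partial_{v_i},Z_0]$. The $q$-component of $Z_0$ is $\ell v$, whose $v$-derivative $\ell(\mathrm{Id}+vv^{T}/r^2)$ is invertible. So these vectors span the tangent space, and $P=0$. ∎

A *generalized trajectory* of duration $T$ is a solution in $\mathcal P$ of

$$z'=Z_0+\sum_{j\ge1}w_jZ_j,\qquad s\in[0,S],\qquad \int_0^S\ell\,ds=T, \tag{4}$$

with $w\in L^2$ and $S$ free. Its cost is $T\int|w|^2ds$. By (3), the least value of $|w|^2$ producing a given thrust $u$ is $\ell|u|^2$. So (4) and (1) are the same problem on $\mathcal P\setminus\mathcal C$.

Solutions of (1), of any energy, are called *classical*. A *minimizer* is a trajectory of least cost among all classical and generalized trajectories with the given endpoints and duration. The *cut locus* $\mathrm{Cut}_T(z_0)$ is the closure of the set of targets reached by more than one minimizer.

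The averaged metric $g$ on $\mathcal X$ is defined on covectors by $|p|^2=n\,\bar Q(\Pi^*p)$. Equivalently, $|dF|^2$ is the time average of $|\nabla_vF|^2$. By Lemma 2.1, $g$ is smooth and Riemannian everywhere, including at the rectilinear orbits $e=1$.

We call $(x_0,x_1)$ *regular* if these points are joined by a unique minimizing geodesic and are not conjugate along it. The same word then applies to $(z_0,z_1)$. The formula in (i) below is a rewriting of the classical averaged Hamiltonian [11,13]. For $m=2$, part (iii) is the result of [3,5].

**Proposition 2.1.**

(i) *One has $g=dr^2+\frac25r^2g_1$, where the dual of $g_1$ is $g_1^*=g_0^*-\frac45|M|^2$. Here $g_0=|d\vec e\,|^2+|d(rc)|^2$, and $M$ is the momentum map of $SO(m)$ on $T^*\Sigma$.*

(ii) *The diameter of $(\Sigma,\frac25g_1)$ is at most $3\pi/\sqrt{10}<\pi$.*

(iii) *For $m=2$ or $3$, two orbits in the same plane form a regular pair unless*

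$$\varphi_1=\pi-\varphi_0,\qquad |\omega_1-\omega_0-\pi|\le\tfrac{4\pi}5\sin\varphi_0\pmod{2\pi}. \tag{5}$$

*For $m=2$, a point satisfying (5) with strict inequality is reached by exactly two minimizing geodesics, and is conjugate along neither.*

*Proof.* (i) In the plane this is (2). In space, a normal thrust $u_\perp$ rotates the ellipse rigidly with angular velocity $u_\perp q/|c|$. It therefore adds the time average of $(M\cdot q)^2/|c|^2$ to the planar cometric. In the frame formed by the major axis, the minor axis and the normal, this term is

$$\frac{(1+4e^2)M_1^2+(1-e^2)M_2^2}{2r^2(1-e^2)}.$$

Consequently

$$g_1^*=p_\varphi^2+\frac{M_1^2}{\cos^2\varphi}+M_2^2+\frac{M_3^2}{\sin^2\varphi}-\frac45|M|^2,$$

and the first four terms are $g_0^*$. The identity extends to $e=0$ and $e=1$ by continuity.

(ii) Along a meridian, an orbit is joined to a circular orbit with $g_1$-length $\arcsin e$, and to a rectilinear one with length $\pi/2-\arcsin e$. Two circular orbits are joined with length $\pi$ through a rectilinear orbit lying in both planes. Two rectilinear orbits are joined with length $\pi$ through a circular one. Any two orbits are thus joined by two paths whose lengths add up to $3\pi$. The $g_1$-diameter is therefore at most $3\pi/2$.

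By (ii) and the geometry of cones [7, §3.6], any two points of $\mathcal X$ are joined by a minimizing geodesic. Such geodesics are straight segments in the flat, totally geodesic sectors over minimizing geodesics of $\Sigma$. Regularity can thus be read on $\Sigma$.

(iii) By (i), $g_0$ is a Cheeger deformation [10] of $g_1$. Since $|M|^2$ Poisson commutes with $g_0^*$, a $g_1$-geodesic has the form $y(t)=R_{-t}y_0(t)$. Here $y_0$ is the $g_0$-geodesic with the same initial covector, and $R_t$ is the rotation with constant angular velocity $\frac45M$. For any curve $\tilde y$, the Cauchy–Schwarz inequality gives

$$|(R_t\tilde y)'|_{g_0}^2\le|\tilde y'|_{g_1}^2+\tfrac45|M|^2,$$

with equality for $\tilde y=y$. So $y$ minimizes as long as $y_0$ does.

For coplanar orbits, $y_0$ is a great circle, which we take of unit speed. It minimizes up to $t=\pi$. This is also true for $m=3$: the map $(rc+\vec e,\,rc-\vec e\,)$ identifies $(\Sigma,2g_0)$ with a product of unit spheres, and $y_0$ projects to a unit speed great circle in each factor.

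If the initial angle with the meridian is $\beta$, then at $t=\pi$

$$\varphi=\pi-\varphi_0,\qquad \omega=\omega_0+\pi-\tfrac{4\pi}5\sin\varphi_0\sin\beta .$$

The geodesics $\beta$ and $\pi-\beta$ meet there. The cut time is therefore $\pi$, by continuity also when $\cos\beta=0$. Points outside (5) are reached earlier and are regular. If $\sin\varphi_0\cos\beta\ne0$, the final velocity is transverse to the parallel, while the $\beta$-derivative is nonzero and tangent to it. So the endpoint is not conjugate. ∎

Regular pairs form an open set, and almost every $x_1$ is regular with respect to a given $x_0$. Any two coplanar ellipses of the same sense form a regular pair.

Let $\Theta$ be the $\frac25g_1$-distance between the projections of $x_0$ and $x_1$ to $\Sigma$. In its sector, a minimizing geodesic is $\gamma(\tau)=(1-\tau)r_0+\tau r_1e^{i\Theta}$, $0\le\tau\le1$. We shall use three explicit functions of $(x_0,x_1)$:

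$$d^2=r_0^2+r_1^2-2r_0r_1\cos\Theta,\qquad \nu_*=\int_0^1|\gamma|^3d\tau,$$

$$I=9\int_0^1\!\!\int_0^1\big(\min(\tau,\tau')-\tau\tau'\big)\,|\gamma(\tau)|\,|\gamma(\tau')|\,\langle\gamma(\tau),\gamma(\tau')\rangle\,d\tau\,d\tau' .$$

The averaged model predicts $T\nu_*/2\pi$ revolutions. We have $I>0$, since the kernel is the Dirichlet Green function of $-d^2/d\tau^2$. Moreover

$$\partial_\Theta\nu_*<0\ \text{ if }\Theta>0,\qquad \partial_{r_1}\nu_*>0\ \text{ if }\Theta=0. \tag{6}$$

## 3. Extremals and minimizers

Put $\varepsilon=1/T$. Normal extremals of (4) have $w_j=\langle P,Z_j\rangle$. They are the integral curves, on the zero level, of the Hamiltonian

$$K=\langle P,Z_0\rangle+\tfrac12Q(P)+p_t\ell,$$

where the constant $p_t$ is adjoint to the time $t$.

Over a coordinate ball containing a given minimizing geodesic, choose a phase $\theta$ with $Z_0=\partial_\theta$. Rescale by

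$$P=\varepsilon p\,dx-\varepsilon^2H\,d\theta,\qquad p_t=-\varepsilon^2\eta,\qquad \tau=\varepsilon t .$$

For bounded $p,\eta,H$ and small $\varepsilon$, the equation $K=0$ determines $H$ as a smooth function

$$H(x,p,\eta,\theta,\varepsilon)=\tfrac12Q(\Pi^*p)-\eta\ell+O(\varepsilon).$$

Since $\theta'=1+O(\varepsilon)$, we may use $\theta\in\mathbf R$ as the time. With $A$ the running cost, we obtain

$$\frac{dx}{d\theta}=\varepsilon\partial_pH,\quad \frac{dp}{d\theta}=-\varepsilon\partial_xH,\quad \frac{d\tau}{d\theta}=-\varepsilon\partial_\eta H,\quad \frac{dA}{d\theta}=\varepsilon Q(\Pi^*p)+O(\varepsilon^2). \tag{7}$$

All right-hand sides are smooth in $\varepsilon$ and $2\pi$-periodic in $\theta$.

In the slow time $\alpha=\varepsilon(\theta-\theta_0)$, the averaged system has Hamiltonian $(\frac12|p|^2-\eta)/n$. Denote its constant value by $-\mu$. With $\tau$ as the time, the averaged system reads

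$$\nabla_\tau\dot x=-\mu\nabla n,\qquad \dot\alpha=n,\qquad \dot A=|\dot x|^2,\qquad \eta=\tfrac12|\dot x|^2+\mu n, \tag{8}$$

where $p$ is dual to $\dot x$. Geodesics correspond to $\mu=0$.

**Proposition 3.1.** *Let $\gamma:[0,1]\to\mathcal X$ be a minimizing geodesic with nonconjugate ends and initial covector $p_*$. There are a neighbourhood $\mathcal N$ of $(p_*,d^2/2)$ and an interval $\mathcal J$ around $\nu_*$ with the following property.*

*Let $\varepsilon$ be small, let $x_0,x_1$ be near the ends of $\gamma$, and let $\theta_0,\theta_1\in\mathbf R$ satisfy $\nu:=\varepsilon(\theta_1-\theta_0)\in\mathcal J$. Then exactly one solution of (7) with $(p(\theta_0),\eta)\in\mathcal N$ goes from $(x,\tau)=(x_0,0)$ at $\theta_0$ to $(x_1,1)$ at $\theta_1$. It depends smoothly on these data, and its cost is*

$$A=W(\nu,z_0,z_1,\varepsilon)+O(\varepsilon^3),\qquad z_i=(x_i,\theta_i\bmod2\pi). \tag{9}$$

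*The function $W$ is smooth up to $\varepsilon=0$, and the remainder is $O(\varepsilon^3)$ in $C^2$ with respect to $(x_0,\theta_0,x_1,\theta_1)$. The function $W_0=W|_{\varepsilon=0}$ depends only on $(\nu,x_0,x_1)$. When $x_0,x_1$ are the ends of $\gamma$,*

$$W_0(\nu_*)=d^2,\qquad \partial_\nu W_0(\nu_*)=0,\qquad \partial_\nu^2W_0(\nu_*)=2/I. \tag{10}$$

*Proof.* We first show that the averaged shooting map $(p(0),\eta)\mapsto(x,\tau)|_{\alpha=\nu_*}$ has invertible differential at $\gamma$. Since $\dot\alpha>0$, a vector in the kernel gives a variation of (8) that fixes $(x,\alpha)$ at $\tau=1$ to first order. Its variation field $\zeta$ satisfies

$$-\nabla_\tau^2\zeta-R(\zeta,\dot\gamma)\dot\gamma=\delta\mu\,\nabla n,\qquad \zeta(0)=\zeta(1)=0, \tag{11}$$

together with $\int\langle\nabla n,\zeta\rangle d\tau=0$. So the index form vanishes on $\zeta$. This form is positive definite, whence $\zeta=0$. As $\nabla n\neq0$, also $\delta\mu=0$. The kernel is trivial.

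Next we use periodic averaging to third order [16, Ch. 2]. Write (7) as $dy/d\theta=\varepsilon f(y,\theta,\varepsilon)$, with $\eta$ included in $y$. A smooth, $\theta$-periodic, near-identity substitution $y=U_{\theta,\varepsilon}(\tilde y)$ turns it into

$$d\tilde y/d\theta=\varepsilon\tilde f(\tilde y,\varepsilon)+\varepsilon^4f_1(\tilde y,\theta,\varepsilon),$$

where $\tilde f(\cdot,0)$ is the averaged field. By Gronwall's lemma, applied also to the variational equations, the flow from $\theta_0$ to $\theta_1$ equals

$$U_{\theta_1,\varepsilon}\circ\exp(\nu\tilde f)\circ U_{\theta_0,\varepsilon}^{-1}+O(\varepsilon^3)$$

in $C^2$ with respect to $(y,\theta_0,\theta_1)$. The principal term is smooth in the independent variables $(y,\nu,\theta_0,\theta_1,\varepsilon)$ and periodic in $\theta_0,\theta_1$. Solving the boundary problem for this term by the implicit function theorem defines $W$. The same theorem, applied to the exact flow, gives the unique solution and (9).

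Finally, $W_0$ is the energy of the solution of (8) with the given ends and $\int n\,d\tau=\nu$. The first variation formula gives $\partial_\nu W_0=2\mu$. At $\mu=0$ we have $d\nu/d\mu=\int\langle\nabla n,\zeta\rangle d\tau$, where $\zeta$ solves (11) with $\delta\mu=1$. In the flat sector this equation is $-\ddot\zeta=3|\gamma|\gamma$. Hence $d\nu/d\mu=I$, which proves (10). ∎

It remains to show that no other trajectory does better. If $f$ is smooth on $\mathcal P$, then $f-\bar f=Z_0F$ for some smooth $F$. Along a generalized trajectory in a fixed compact set, it follows that on any interval

$$\int(f-\bar f)\,ds=O\Big(1+\int|w|\,ds\Big). \tag{12}$$

Suppose that $\int|w|^2ds=O(\varepsilon)$ and that the duration is at most $1/\varepsilon$. Taking $f=\ell$ gives $S=O(1/\varepsilon+\sqrt{\varepsilon S})$. Therefore

$$S=O(1/\varepsilon),\qquad \int_0^S|w|\,ds=O(1). \tag{13}$$

**Lemma 3.1.** *Consider a sequence of generalized trajectories in a fixed compact set, with $\varepsilon\to0$, $S=O(1/\varepsilon)$ and $\int|w|^2ds=O(\varepsilon)$. Along a subsequence, $\varepsilon S\to\alpha_1$, the curves $\Pi z(\alpha/\varepsilon)$ converge uniformly to an $H^1$ curve $x(\alpha)$, and $\varepsilon t$ converges uniformly to $\tau(\alpha)=\int_0^\alpha d\alpha/n$. Moreover*

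$$\int\Big|\frac{dx}{d\tau}\Big|^2d\tau=\int_0^{\alpha_1}n\,\Big|\frac{dx}{d\alpha}\Big|^2d\alpha\le\liminf\frac1\varepsilon\int|w|^2ds .$$

*Proof.* The rescaled curves are bounded in $H^1$, so a subsequence converges weakly and uniformly. The assertion on $t$ is (12) for $f=\ell$. For any smooth family $p_\alpha$ of one-forms on $\mathcal X$,

$$|w/\varepsilon|^2\ge2\Big\langle p_\alpha,\frac{d\,\Pi z}{d\alpha}\Big\rangle-Q(\Pi^*p_\alpha).$$

Integrate in $\alpha$ and apply (12) to the last term. The slow dependence on $\alpha$ only adds $O(1)$ to (12). The lower limit is thus at least

$$\int\big(2\langle p_\alpha,dx/d\alpha\rangle-|p_\alpha|^2/n\big)\,d\alpha .$$

Take the supremum over $p_\alpha$. ∎

**Lemma 3.2.** *For small $\varepsilon$, a minimizer of bounded cost lying in a fixed compact subset of $\mathcal P$ is a normal extremal, and*

$$|P|=O(\varepsilon),\qquad p_t=O(\varepsilon^2),\qquad \langle P,Z_0\rangle=O(\varepsilon^2).$$

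*Proof.* To account for the free final $s$, multiply $Z_0$ and $\ell$ by an extra control $w_0\in L^\infty$ close to $1$, and use the integrand $|w|^2/2w_0$. The Lagrange multiplier rule gives $(\lambda,P,p_t)\ne0$ with $\lambda\ge0$. The covector $P$ solves the adjoint equation of $\langle P,Z_0+\sum w_jZ_j\rangle+p_t\ell$, and

$$\langle P,Z_j\rangle=\lambda w_j,\qquad \langle P,Z_0\rangle+p_t\ell+\tfrac\lambda2|w|^2=0. \tag{14}$$

Measure $P$ with a metric invariant under $Z_0$, and let $\Lambda=\max|P|$. The field $\partial_r$ commutes with $Z_0$, and $\partial_r\ell=-3\ell/r$. Hence

$$\langle P,\partial_r\rangle'=3p_t\ell/r+O(\Lambda|w|).$$

Integrating, and using (13) and $\int\ell\,ds=1/\varepsilon$, we get $|p_t|\le C\varepsilon\Lambda$.

The adjoint equation now gives $\big||P|'\big|\le C\Lambda(|w|+\varepsilon)$. By the Cauchy–Schwarz inequality, $|P|\ge\Lambda/2$ on an interval $J$ of length $\delta/\varepsilon$, for some fixed $\delta>0$. The argument for (12) applies on $T^*\mathcal P$, with $f=Q$ and $F$ quadratic in $P$. With Lemma 2.1 it yields, for small $\varepsilon$,

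$$\lambda^2\int_J|w|^2ds=\int_JQ(P)\,ds=\int_J\bar Q(P)\,ds+O(\Lambda^2)\ge\frac{\Lambda^2}{C\varepsilon}.$$

Thus $\Lambda\le C\varepsilon\lambda$. If $\lambda$ were zero, all multipliers would vanish. So we may take $\lambda=1$, which gives the first two bounds. The third follows from (14). ∎

**Theorem 3.1.** *Let $z_0,z_1$ range over a compact set of states of negative energy, in the plane or in space. For $T$ large enough, minimizers exist. They are smooth normal extremals of (4) lying in a fixed compact subset of $\mathcal P$, and their cost is $V_T$. Uniformly,*

$$V_T(z_0,z_1)=d(x_0,x_1)^2+O(1/T).$$

*Every sequence of minimizers with $T\to\infty$ has a subsequence whose orbits, as functions of $\tau=t/T$, converge uniformly to a minimizing geodesic $\gamma$. Along this subsequence the minimizers solve (7), and*

$$\big(p(\theta_0),\ \eta,\ \varepsilon(\theta_1-\theta_0)\big)\to(p_*,\ d^2/2,\ \nu_*). \tag{15}$$

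*Proof. Upper bound.* For a regular pair, choose the lift $\theta_1$ so that $|\nu-\nu_*|\le\pi\varepsilon$. Proposition 3.1 gives a trajectory of cost $d^2+O(\varepsilon)$. For any other pair, cut a minimizing geodesic at its midpoint and spend time $T/2$ on each half. The halves range over a compact set of regular pairs, so the same bound holds uniformly.

*Confinement.* By Proposition 2.1(ii), there is $\delta>0$ such that, for all the endpoints considered,

$$\delta<r_i<\frac1{2\delta},\qquad (r_0+r_1-2\delta)^2\ge d^2+2\delta .$$

We claim that for large $T$, every trajectory of cost at most $d^2+\delta$ stays in the compact set $\{\delta\le r\le1/\delta\}\subset\mathcal P$.

Otherwise, take a sequence of counterexamples with convergent endpoints. Apply Lemma 3.1 to the arcs before the first exit and after the last return. The two limit curves have lengths at least $r_0-\delta$ and $r_1-\delta$, and their total duration in $\tau$ is at most $1$. Their total energy is then at least $(r_0+r_1-2\delta)^2$, a contradiction.

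*Existence.* Fix a large $T$. A minimizing sequence is confined, and $S$ is bounded by (13). System (4) is affine in $w$, so weak $L^2$ compactness gives a minimizer. Lemma 3.2 applies to every minimizer.

*The least cost is $V_T$.* Take a minimizer and $0<s_-<s_+<S$ such that all its collisions occur in $(s_-,s_+)$. Keep its smooth control on $[s_-,s_+]$. The initial points at $s_-$ that lead to a collision form a null set, because $\dim\mathcal C+1=m+1<2m$. Start from a nearby point outside this set. Restore the endpoints and the duration by a small dilation of time on one end arc, and by adding small cubic polynomials to $q(t)$ on both end arcs. This gives classical trajectories whose cost tends to the minimum.

*Convergence.* By Lemma 3.1 and the upper bound, a limit curve has energy at most $d^2$ on $[0,1]$. It is therefore a minimizing geodesic $\gamma$ of constant speed. By Lemma 3.2, the minimizers solve (7) with bounded $(p,\eta)$. By first-order averaging, each is $O(\varepsilon)$-close to the averaged solution with the same initial data. So $\gamma$ solves (8). This forces $\mu=0$ and gives (15).

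The averaged solution just considered ends within $O(\varepsilon)$ of $(x,\tau)=(x_1,1)$. Its energy is therefore at least $d^2-O(\varepsilon)$, and so is $V_T$. As the sequence was arbitrary, this bound is uniform. ∎

## 4. The cut locus

For $\Phi\in\mathbf R/2\pi\mathbf Z$, let $\|\Phi\|\in[0,\pi]$ denote its distance to $0$.

**Theorem 4.1.** *Let $m=2$ or $3$. On the set of regular pairs $(z_0,z_1)$ there are smooth real functions $\kappa_1,\kappa_2$ and a smooth function $\psi$ with values in $\mathbf R/2\pi\mathbf Z$ with the following properties. Put $\Phi_T=T\nu_*+\psi$. On each compact set of regular pairs, for $T$ large enough:*

(i) *There are one or two minimizers. If there are two, one makes exactly one more revolution than the other.*

(ii) *The value is*

$$V_T=d^2+\frac{\kappa_1}T+\frac1{T^2}\Big(\kappa_2+\frac{\|\Phi_T\|^2}I\Big)+O(T^{-3}).$$

(iii) *For fixed $z_0$, the targets with two minimizers form a smooth hypersurface, with local equations $\Phi_T=\pi+O(1/T)$. It meets every ball of radius $C/T$ contained in the compact set of targets. Off this hypersurface, the minimizer depends smoothly on $z_1$.*

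*In particular, any nonempty open set of states of negative energy meets $\mathrm{Cut}_T(z_0)$ for all large $T$.*

*Proof.* By compactness we may work near one regular pair of orbits. By (15), every minimizer is one of the extremals of Proposition 3.1. For given $z_0,z_1$, these are indexed by the integers $N$ such that

$$\nu_N=\varepsilon(\theta_1-\theta_0+2\pi N)\in\mathcal J .$$

Shrink $\mathcal J$ so that $\partial_\nu^2W$ has a positive lower bound on it. By (9), their costs satisfy

$$A_{N+1}-2A_N+A_{N-1}=4\pi^2\varepsilon^2\,\partial_\nu^2W(\nu_N)+O(\varepsilon^3)>0 .$$

A strictly convex sequence attains its minimum at one index or at two consecutive ones. This proves (i).

By (10), $W$ attains its minimum in $\nu$ at a smooth function

$$\hat\nu=\nu_*+\varepsilon\nu_1(z_0,z_1)+O(\varepsilon^2).$$

Define $\psi=\nu_1-\theta_1+\theta_0$, and write $W(\hat\nu)=d^2+\varepsilon\kappa_1+\varepsilon^2\kappa_2+O(\varepsilon^3)$. The distance from $\hat\nu$ to the nearest $\nu_N$ is $\varepsilon\|\Phi_T\|+O(\varepsilon^2)$. Taylor's formula and (10) give (ii). Since $\nu_*>0$, the expansion determines $\kappa_1,\kappa_2,\psi$ uniquely, so the local definitions agree.

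For (iii), consider the smooth function

$$\frac{W(\nu+\pi\varepsilon)-W(\nu-\pi\varepsilon)}{2\pi\varepsilon}=\partial_\nu W+O(\varepsilon^2).$$

It factors as $B\cdot(\nu-\check\nu)$, where $B>0$ and $\check\nu=\hat\nu+O(\varepsilon^2)$ are smooth. Evaluating at $\nu=\nu_N+\pi\varepsilon$ gives, for a real lift of $\Phi_T$,

$$\frac{A_{N+1}-A_N}{2\pi\varepsilon^2B}=(2N+1)\pi-\Phi_T+O(\varepsilon), \tag{16}$$

in $C^1$ with respect to $z_1$. There are two minimizers exactly when one of these differences vanishes.

Now $d\Phi_T=T\,d\nu_*+O(1)$, and $d\nu_*\neq0$ by (6). So the zero sets of (16) are smooth hypersurfaces, and they are disjoint by strict convexity. On a ball of radius $C/T$ with $C$ large, $\Phi_T$ varies by more than $4\pi$, so one of the differences changes sign. Off the zero sets the optimal $N$ is locally constant, which gives the smooth dependence. The last assertion follows because regular targets are dense. ∎

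**Corollary 4.1.** *For $T$ large enough, the following hold.*

(i) *Near a pair of orbits joined by exactly $k$ minimizing geodesics, with no conjugate ends, there are at most $2k$ minimizers. In the plane there are thus at most four near each interior point of the arc (5).*

(ii) *If $z_0,z_1$ are coplanar and (5) does not hold, the minimizers in space are the planar ones.*

*Proof.* For (i), apply (15) and the convexity argument to each geodesic. For (ii), planar extremals are spatial extremals, by reflection symmetry. The pair is regular in both dimensions, with the same geodesic. By uniqueness in Proposition 3.1, the planar and spatial families coincide near $\nu_*$. ∎

We next decide whether the infimum in (1) is attained by a classical trajectory.

**Theorem 4.2.**

(i) *Suppose that no minimizing geodesic from $x_0$ to $x_1$ meets a rectilinear orbit. This is the case for coplanar ellipses of the same sense. Then for large $T$ all minimizers are classical, and $\max|u|=O(1/T)$.*

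(ii) *Let $x_0$ be nonrectilinear. Given a compact set of regular targets and $T$ large enough, almost every target in it has a unique minimizer, which is classical.*

(iii) *Let $z_0$ lie on an ellipse with $0<e<1$. Let $U$ be a nonempty open set of states in the plane of this ellipse, with negative energy and the opposite sense of rotation. For every large $T$, there is $z_1\in U$ whose unique minimizer has a collision. For this target the infimum in (1) is not attained, either in the plane or in space.*

*Proof.* (i) By Theorem 3.1, $\ell$ is bounded below along minimizers, and $\ell|u|^2=|w|^2=O(\varepsilon^2)$. For coplanar ellipses of the same sense, the arc $y_0$ in the proof of Proposition 2.1 stays in the open hemisphere, and so does $y$.

(ii) Work with one family of Proposition 3.1. There is $\alpha_0>0$ such that no collision occurs for $\alpha\le\alpha_0$. The nondegeneracy argument of that proposition applies to every initial subarc of $\gamma$. So, after shrinking $\mathcal N$ and $\mathcal J$, the map $(p(\theta_0),\eta,\theta)\mapsto(x(\theta),\theta)$ is a submersion for $\alpha\ge\alpha_0$.

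The preimage of $\mathcal C$ has codimension $m\geq2$, so its projection to $\mathcal N$ is a null set. The target is locally a smooth function of $(p(\theta_0),\eta)$, and both spaces have dimension $2m$. Hence the targets reached through a collision form a null set. The targets with two minimizers also form a null set, by Theorem 4.1.

(iii) By Corollary 4.1(ii) we may take $m=2$. Choose a regular target in $U$ whose geodesic does not project to a meridian. This geodesic avoids circular orbits, so we can take for $\theta$ the eccentric anomaly, with $X_0=e\cos\theta$. Describe nearby target orbits by $(r_1,\Theta,\beta)$, where $\beta$ is the initial angle used in Proposition 2.1. Keep $r_1$ and $\theta_1\bmod2\pi$ fixed.

The projected geodesic crosses the equator once, transversally, at a distance $\Theta_c(\beta)<\Theta$. The function $\Theta_c$ is analytic on the circle of directions. It is not constant, since it differs on the two meridian directions. Let

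$$\alpha_c=\int_0^{\tau_c}|\gamma|^3d\tau,\qquad\text{where }\arg\gamma(\tau_c)=\Theta_c .$$

For fixed $(r_1,\Theta)$, the number $\alpha_c$ increases strictly with $\Theta_c$, whereas $\nu_*$ does not depend on $\beta$. Choose a short interval $[\beta_0,\beta_1]$ with $\alpha_c(\beta_0)\ne\alpha_c(\beta_1)$, and a number $\bar\alpha$ strictly between these two values.

By (6) and the implicit function theorem, there is a continuous function $\Theta_T(\beta)=\Theta+O(\varepsilon)$ along which $\Phi_T=0$. On this curve of targets in $U$, the minimizer is unique and continuous in $\beta$.

Choose an integer $j$ with $\varepsilon(2\pi j-\theta_0)=\bar\alpha+O(\varepsilon)$. By convergence to the geodesic, the angular momentum at $\theta=2\pi j$ has opposite signs for $\beta_0$ and $\beta_1$. It therefore vanishes for some intermediate $\beta$. At that point $e=1$ and $\cos\theta=1$, so $X_0=1$, which is a collision.

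A classical trajectory of cost $V_T$ would be a second minimizer, by Theorem 3.1. So there is none. ∎

We conclude with two other usual boundary conditions. For a regular pair, let $p_0,p_1$ be the covectors of $\gamma$ at its ends. On the circle $\Pi^{-1}(x_i)$, the function $Q(\Pi^*p_i)-d^2\ell$ has zero mean. Let $\chi_i$ be a primitive of it with respect to $s$. Physically, $\chi_i$ is the time integral of $|u|^2$ minus its mean, for the normalized thrust law of the averaged problem.

**Theorem 4.3.**

(i) *(Free positions.) Let $(x_0,x_1)$ be a regular pair of ellipses, and leave $z_0,z_1$ free on them. As $T\to\infty$, optimal departure points approach the set where $\chi_0$ is minimal, and optimal arrival points approach the set where $\chi_1$ is maximal. If both extrema are unique and nondegenerate, there are at most two optimal transfers for large $T$.*

(ii) *(Prescribed longitude.) Let $m=2$. Let $z_0,z_1$ lie on ellipses with $c>0$ whose $g_1$-distance is less than $\pi\sqrt{2/5}$. Minimize $\int|u|^2dt$, with free time, among classical trajectories with $c>0$ whose polar angle increases by $L$. For every large $L$ compatible with the endpoints, there is exactly one minimizer.*

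*Proof.* (i) The first variation formula gives $\partial_{\theta_0}A=2\varepsilon H|_{\theta_0}$ and $\partial_{\theta_1}A=-2\varepsilon H|_{\theta_1}$. Insert (9), divide by $\varepsilon$, and let $\varepsilon\to0$ and $\nu\to\nu_*$. Since $\kappa_1=\partial_\varepsilon W$ at $(\nu,\varepsilon)=(\nu_*,0)$, we find

$$\kappa_1=\chi_0(z_0)-\chi_1(z_1)+\text{a function of }(x_0,x_1).$$

The first assertion follows from Theorem 4.1(ii).

For the second, write $\theta_1=\vartheta+2\pi N$ with $(\theta_0,\vartheta)$ near the extremal point, and put $\nu'=2\pi\varepsilon N$. By (9),

$$A=W_0(\nu')+\varepsilon G(\nu',\theta_0,\vartheta,\varepsilon)+O(\varepsilon^3),$$

where $G$ is smooth and $G(\nu_*,\cdot,\cdot,0)=\kappa_1$. For each $N$ with $\nu'$ near $\nu_*$, there is thus a unique minimum in $(\theta_0,\vartheta)$ near the extremal point. Its value is $W_0(\nu')+\varepsilon G_1(\nu',\varepsilon)+O(\varepsilon^3)$, with $G_1$ smooth. This sequence is again strictly convex in $N$.

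(ii) Put $\varepsilon=1/L$ and normalize the cost by $L$. We have

$$ng=d\varrho^2+\tfrac52\varrho^2g_1,\qquad \varrho=\tfrac25r^{5/2}.$$

The hypothesis says that the angle between the two orbits in this cone is less than $\pi$. They are therefore joined by a unique minimizing geodesic $\tilde\gamma$ of $ng$. It has nonconjugate ends, lies in $\{c>0\}$, and has length $\tilde d<\varrho_0+\varrho_1$.

Take for $\theta$ the eccentric longitude. It is smooth over the closed hemisphere $\{c\geq0\}$ and differs from the polar angle by less than $\pi$. The data fix the lift $\theta_1$, with $\varepsilon(\theta_1-\theta_0)=1+O(\varepsilon)$.

For $\eta=0$, the average of (7) is the geodesic flow of $ng$ in the time $\alpha$. As in Proposition 3.1, nonconjugacy gives a unique solution of (7) with $\eta=0$ that joins the endpoints and has initial covector near that of $\tilde\gamma$. It is admissible, and its cost is $\tilde d^2+O(\varepsilon)$.

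Consider now an admissible arc of bounded cost lying in a compact subset of $\mathcal P$. Its $s$-length equals the increase of its polar angle up to $O(1+\int|w|\,ds)$. So (13) holds. Since the polar angle is monotone, two disjoint arcs have total $\alpha$-length at most $1+o(1)$.

The confinement argument of Theorem 3.1 therefore applies, with $(ng,\varrho,\alpha)$ in place of $(g,r,\tau)$. Lemma 3.1 then shows that trajectories of cost $\tilde d^2+o(1)$ converge to $\tilde\gamma$. For large $L$, minimizing sequences thus stay in a compact subset of $\{c>0\}$. Hence minimizers exist and the constraint $c>0$ is inactive.

The longitude condition only fixes a homotopy class, and free time gives $p_t=0$. The proof of Lemma 3.2 shows that minimizers solve (7) with $\eta=0$ and bounded $p$. By averaging, their initial covectors tend to that of $\tilde\gamma$. For large $L$ they all coincide with the solution found above. ∎

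Under the hypothesis of (ii), the uniqueness predicted by the averaged metric of [3] thus holds for the true problem. The dense cut locus of Theorem 4.1 comes from the freedom to choose the number of revolutions.
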